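# Identifying Diagonal Costs from Trajectories of Linear-Quadratic Descriptor Differential Games Is ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, we prove lower bounds for cost identification in infinite-horizon linear-quadratic differential games with index-one descriptor dynamics and linear full-state feedback strategies. Given the plant and its exact closed-loop trajectories, we ask whether positive diagonal cost weights explain them as a feedback Nash equilibrium. For state-space dynamics this is a linear program. We show that two players and one algebraic equation make it complete for the existential theory of the reals, and hence NP-hard. The set of such weights can be homeomorphic to any compact real algebraic set times a Euclidean space. NP-hardness persists at inverse-polynomial accuracy when weights and gains are polynomially bounded. The existence question is convex if the full feedback gain is observed, or if all positive definite weights are allowed.

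**Index Terms.** Inverse differential games; descriptor systems; feedback Nash equilibrium; computational complexity

## I. Introduction

An inverse dynamic game asks which objectives make an observed behavior an equilibrium. The behavior is usually recorded as state and control trajectories. The objectives are often taken to be weighted sums of squares, so that each weight has a physical meaning.

For linear-quadratic differential games (LQDGs) with state-space dynamics, Inga et al. [2] described the rationalizing costs by linear equations and definiteness constraints. Convex feasibility tests appear in [3], and stochastic and constrained variants in [4], [5]. Kumar and Reddy [1] carried this approach to linear-quadratic descriptor differential games (LQDDGs), building on the forward theory of [6], [7]. They obtain a convex, rectangular solution set for an observed feedback profile. For trajectory data they first fit the profile by least squares [1, Remark II.1], and they use this procedure to identify diagonal costs [1, Sec. IV].

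However, descriptor trajectories lie in a proper subspace of the state space, and they leave the gains on the algebraic variables undetermined. These gains decide how a player reacts when an opponent deviates. That equilibria depend on how strategies are represented goes back to Başar [8], and Xu and Mizukami [9] constructed feedback equilibria peculiar to descriptor systems. In the inverse problem, the hidden gains must therefore be found together with the weights.

We show that this limits how far the convex theory of [1] can be extended. First, we give equilibrium conditions that account for the hidden gains. They agree with the conditions in [1] when those gains vanish, and they correct them otherwise. Second, for two players and one algebraic equation, we prove that the diagonal costs consistent with trajectory data can reproduce any compact real algebraic set, and that deciding whether such costs exist is ∃ℝ-complete. The first player needs only two inputs, while the state dimension and the second player's input dimension grow. Third, we show that the problem becomes convex if we remove the second player or the algebraic equation, reveal the hidden gains, or allow all positive definite weights.

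To our knowledge, no such lower bound was known for inverse LQDDGs. For finite games, hardness of inverse problems with unknown game structure appears in [10]. Universality and ∃ℝ-completeness for the forward problem appear in [11], [12]. Our encoding of arithmetic by parallel vectors follows the von Staudt idea behind Mnëv's theorem [13].

Section II states the problem, and Section III proves the results. Section IV gives two examples, and Section V concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the sum of the absolute entries, and $\mathbf 1$ for the all-ones vector. Tuples of vectors are stacked as columns. A matrix is stable if its spectrum lies in the open left half-plane. The class ∃ℝ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP [12].

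## II. Preliminaries and Problem Formulation

### A. LQDDG and Feedback Nash Equilibrium

We use the model of [1]. Player $i\in\{1,\dots,N\}$ chooses $u_i\in\mathbb R^{m_i}$, and $u=(u_1,\dots,u_N)\in\mathbb R^m$. The dynamics and costs are

$$E\dot x=Ax+Bu,\qquad J_i=\int_0^\infty\big(x^\top Q_ix+u^\top R_iu\big)\,dt. \tag{1}$$

Here $x\in\mathbb R^n$ and $\operatorname{rank}E=r\ge1$. The matrices $Q_i$ and $R_i=\operatorname{blkdiag}\{R_{ij}\}_{j=1}^N$ are symmetric, and $\theta$ denotes their collection. Let $\Pi_i\in\mathbb R^{m\times m_i}$ consist of the columns of $\mathrm I_m$ that belong to Player $i$.

**Assumption II.1.** The pencil $(E,A)$ is regular of index one, and each player can stabilize the finite dynamics alone.

There are then coordinates $x=X_1x_1+X_2x_2$, with $x_1\in\mathbb R^r$, in which

$$\dot x_1=Jx_1+\bar Bu,\qquad x_2=Du. \tag{2}$$

In the notation of [1], $\bar B=\bar B_1$ and $D=-\bar B_2$. We do not need $J$ to be in Jordan form. Put

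$$H_i:=R_i+D^\top X_2^\top Q_iX_2D,\qquad \bar R_{ii}:=\Pi_i^\top H_i\Pi_i .$$

Strategies are $u_i=F_ix$. For a profile $F$, let $L:=FX_2$ be its gain on the algebraic variables. The closed loop has index one exactly when $\mathrm I-LD$ is invertible, and then

$$u=\bar Fx_1,\qquad \bar F=\Omega(F):=(\mathrm I-LD)^{-1}FX_1 .$$

We call $\bar F$ the *behavior* of $F$. The admissible set $\mathsf F_s$ consists of the index-one profiles for which $\bar A_{\rm cl}:=J+\bar B\bar F$ is stable. Thus a stabilizing behavior has the preimage

$$\Omega^{-1}(\bar F)=\{F:\ FX_2=L,\ FX_1=(\mathrm I-LD)\bar F,\ \det(\mathrm I-LD)\ne0\}. \tag{3}$$

**Definition II.2** ([1, Def. II.3]). A profile $F\in\mathsf F_s$ is a feedback Nash equilibrium (FBNE) if no player $i$ can lower $J_i$, from any initial state, by choosing another $F_i'$ with $(F_i',F_{-i})\in\mathsf F_s$.

As in [1, (10)], costs are compared from the same $x_1(0)$, and $x_2$ follows from (2).

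### B. Problem formulation

Let $\Theta(F)$ be the set of costs for which $F$ is an FBNE. Exact trajectories from all initial states determine $\bar F$ and nothing more. The solution set for trajectory data is therefore

$$\Theta_{\rm tr}(\bar F):=\bigcup_{F\in\Omega^{-1}(\bar F)}\Theta(F).$$

We consider two classes of costs in which every $Q_i$ and $R_i$ is diagonal:

- In $\mathcal D_+$, all diagonal entries are positive.
- In $\mathcal D$, we require only $\bar R_{ii}\succ0$ for all $i$. This larger class is the one used in [1, Sec. IV].

*Problem 1:* Fix $\mathcal C\in\{\mathcal D_+,\mathcal D\}$. Given a rational plant satisfying Assumption II.1, and a rational $F^0\in\mathsf F_s$ that reproduces the observed trajectories, decide whether $\Theta_{\rm tr}(\Omega(F^0))\cap\mathcal C$ is nonempty.

## III. Inverse LQDDG from Trajectories

We first derive the equilibrium conditions. We then embed polynomial systems in them and compare the outcome with the convex cases.

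### A. FBNE – Necessary and sufficient conditions

For a stabilizing behavior $\bar F$, put $S:=X_1+X_2D\bar F$. Define $P_i$ and $G_i$ by

$$\begin{aligned}
0&=\bar A_{\rm cl}^\top P_i+P_i\bar A_{\rm cl}+S^\top Q_iS+\bar F^\top R_i\bar F,\\
G_i&=\bar B^\top P_i+D^\top X_2^\top Q_iS+R_i\bar F .
\end{aligned} \tag{4}$$

Both are linear in the weights of Player $i$, and neither depends on $L$.

**Theorem III.1.** *Let Assumption II.1 hold, let $F\in\Omega^{-1}(\bar F)$, and put $W_i:=(\mathrm I-LD)^{-1}\Pi_i$. Then $F$ is an FBNE if and only if*

$$G_i^\top W_i=0\quad\text{and}\quad W_i^\top H_iW_i\succeq0\qquad\text{for all } i. \tag{5}$$

*Proof.* Suppose that Player $i$ deviates and that the new behavior is $\bar F'$. The other players still use their rows of $u=FX_1x_1+LDu$. Hence their rows of $(\mathrm I-LD)(\bar F'-\bar F)$ vanish, so $\bar F'=\bar F+W_iU$ for some $U\in\mathbb R^{m_i\times r}$. Conversely, adding $U$ to $F_iX_1$ while keeping $L$ produces this behavior. That deviation is admissible for all small $U$.

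Put $w=u-\bar Fx_1=W_iUx_1$. Then $\dot x_1=\bar A_{\rm cl}x_1+\bar Bw$ and $x=Sx_1+X_2Dw$. Add $\frac{d}{dt}(x_1^\top P_ix_1)$ to the running cost and integrate along the new trajectory. By (4),

$$J_i(F')-J_i(F)=\int_0^\infty\big(2w^\top G_ix_1+w^\top H_iw\big)\,dt. \tag{6}$$

This proves sufficiency.

If $W_i^\top G_i\ne0$, take $U=-\varepsilon W_i^\top G_i$ with $\varepsilon>0$ small. The integrand is then at most $-\varepsilon\|W_i^\top G_ix_1\|^2$, so the deviation is profitable from some initial state. If $W_i^\top G_i=0$ but $v^\top W_i^\top H_iW_iv<0$ for some $v$, then $U=\varepsilon v\mathbf 1^\top$ is profitable. ∎

*Remark III.1.* For $L=0$ we have $W_i=\Pi_i$. Under $\bar R_{ii}\succ0$, condition (5) is then that of [1, Thm. III.3]. In general (5) depends on $L$. The statement in [1, Thm. III.2], attributed there to [6], [7], implies that all members of (3) are equilibria as soon as one is. Section IV gives a two-state counterexample to this.

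### B. Lower bounds for the inverse problem

A *sensor game* is a two-player LQDDG with state $x=(x_1,x_2)\in\mathbb R^r\times\mathbb R$ and dynamics

$$\dot x_1=Jx_1+\bar Bu,\qquad 0=x_2-e_0^\top u,\qquad J\text{ stable}. \tag{7}$$

The input channels are numbered $0,\dots,m-1$, with unit vectors $e_0,\dots,e_{m-1}$. Player 1 owns channels 0 and 1, and Player 2 owns the rest. The only algebraic equation reports one input of Player 1, as a torque sensor would. Assumption II.1 holds because $J$ is stable.

A *bounded quadratic system* in $s\in\mathbb R^d$ is a finite list of equations of the forms

$$s_js_k=s_l,\qquad f_0+\textstyle\sum_jf_js_j=0, \tag{8}$$

whose real solution set $V$ lies in $[-1,1]^d$. Indices may coincide. We first rewrite such a system as conditions on the slopes of planar vectors.

**Lemma III.2.** *Consider a bounded quadratic system with $p_0$ equations, and let $p=4d+3+p_0$. One can construct $b,h\in\mathbb R^p$, a matrix $Z\in\mathbb R^{p\times2d}$ with rows $Z_a$, and labels $\lambda(a)\in\{1,\dots,d+3\}$ with $\lambda(j)=j$ for $j\le d$, such that the real solutions $(t,c,\eta)$ of*

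$$t_{\lambda(a)}\,(b_a+Z_ac)=h_a+Z_a\eta,\qquad a=1,\dots,p, \tag{9}$$

*are exactly*

$$t=(s,0,1,-1),\quad c=(s+2\cdot\mathbf 1,\ 2\cdot\mathbf 1),\quad \eta=(0,s),\qquad s\in V. \tag{10}$$

*Proof.* Define planar points $z_j=(c_j-2,\eta_j)$ for $j\le2d$, and set $s_j:=c_j-2$ for $j\le d$. A constant vector plus a linear combination of the $z_j$ has the form $(b_a+Z_ac,\ h_a+Z_a\eta)$. Equation (9) says that its second coordinate is $t_{\lambda(a)}$ times its first. Take the following vectors and labels.

| Vectors | Labels | Effect |
|---|---|---|
| $(1,0),\ (1,1),\ (1,-1)$ | $d+1,\ d+2,\ d+3$ | $(t_{d+1},t_{d+2},t_{d+3})=(0,1,-1)$ |
| $z_j,\ z_j+z_{d+j},\ z_j-z_{d+j}$, for $j\le d$ | $d+1,\ d+2,\ d+3$ | $z_j=(s_j,0),\ z_{d+j}=(0,s_j)$ |
| $(1,0)+z_{d+j}$, for $j\le d$ | $j$ | $t_j=s_j$ |
| $z_k+z_{d+l}$, for each product equation | $j$ | $s_js_k=s_l$ |
| $(0,f_0)+\sum_jf_jz_{d+j}$, for each affine equation | $d+1$ | $f_0+\sum_jf_js_j=0$ |

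Given the lines above it, each line is equivalent to its stated effect. For the second line, write $z_{d+j}=(v,v')$. Its three conditions are $\eta_j=0$, $v'=s_j+v$ and $v'=s_j-v$. The other lines follow by substitution. Numbering the vectors of the third line first gives $\lambda(j)=j$. ∎

In a sensor game, the total weight of Player 1 on the sensed channel is $\varrho:=e_0^\top H_1e_0$. It is positive on $\mathcal D$. Define the normalized state weights

$$\pi_j(\theta):=4\big((Q_1)_{jj}/\varrho-1\big).$$

The next theorem is our main result.

**Theorem III.3.** *For every bounded quadratic system, with solution set $V$, there are a sensor game with $n=2p+3$ and $m=3d+4$ and a stabilizing behavior $\bar F$ with the following properties, for both $\mathcal C=\mathcal D_+$ and $\mathcal C=\mathcal D$.*

1. *The map $(\pi_1,\dots,\pi_d)$ sends $\Theta_{\rm tr}(\bar F)\cap\mathcal C$ onto $V$.*
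2. *The set $\Theta_{\rm tr}(\bar F)\cap\mathcal C$ is homeomorphic to $V\times\mathbb R^k$ for some $k$.*
3. *Each $s\in V$ is attained with all diagonal weights in $[1/2,2]$ and an FBNE satisfying $\|L\|\le n$.*

*If the system is rational, then so are the game and $\bar F$, and they can be computed in polynomial time.*

*Proof. Step 1: the game.* Take the data of Lemma III.2. Let $C\in\{0,1\}^{p\times(d+3)}$ have its ones at the positions $(a,\lambda(a))$. Put

$$g=b+h/4,\qquad \tau=4+2\|g^\top Z\|_1,\qquad \zeta=-2g^\top Z/\tau,$$

so that $\|\zeta\|_1\le1$. Define the $r\times m$ matrices

$$\Phi=\alpha\begin{bmatrix}g&C&Z\\-g&C&-Z\\0&\mathbf 1^\top&0\\ \tau&0&\zeta\end{bmatrix},\qquad
\Psi=\alpha\begin{bmatrix}b&C&Z\\-b&C&-Z\\0&\mathbf 1^\top&0\\ \tau&0&\zeta\end{bmatrix},$$

where $r=2p+2$ and $\alpha>0$ is chosen so that $\|\Phi\|_1+\|\Psi\|_1=1/2$. Channel 0 is the first column, and channel 1 is the first column of the middle block. Set

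$$T=\mathrm I+\Phi^\top\Psi,\qquad \bar B=\Psi T^{-1},\qquad J=-\tfrac12\mathrm I+\bar B\Phi^\top,\qquad \bar F=-\Phi^\top .$$

Since $\|\Phi\|,\|\Psi\|\le1/2$, we have $\|T^{-1}\|\le4/3$ and $\|\bar B\Phi^\top\|\le1/3$. Hence $J$ is stable, and $\bar A_{\rm cl}=-\frac12\mathrm I$. For rational data, all these operations are rational and take polynomial time.

*Step 2: the equilibrium conditions.* Here $D=e_0^\top$. Write $L=(L_0,\dots,L_{m-1})$. By (3), every $L$ with $L_0\ne1$ occurs. The matrix $(\mathrm I-LD)^{-1}$ fixes $e_j$ for $j\ne0$, and it maps $e_0$ to a nonzero multiple of $e_0+\sum_{j\ge1}L_je_j$. The equalities in (5) therefore hold for some $F\in\Omega^{-1}(\bar F)$ if and only if

$$G_2^\top\Pi_2=0,\qquad G_1^\top e_1=0,\qquad G_1^\top\omega=0\ \text{ for some }\omega\text{ with }\omega_0\ne0. \tag{11}$$

For diagonal costs, let $\hat Q_i$ be the leading $r\times r$ block of $Q_i$. The matrix $H_i=R_i+(Q_i)_{nn}e_0e_0^\top$ is diagonal. Equation (4) gives $P_i=\hat Q_i+\Phi H_i\Phi^\top$ and $G_i^\top=P_i\bar B-\Phi H_i$. Multiplying by $T$ yields

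$$G_i^\top T=\hat Q_i\Psi-\Phi H_i. \tag{12}$$

*Step 3: the matrix $T$.* The opposite signs in the first two block rows, together with $2g^\top Z+\tau\zeta=0$, give

$$T=\begin{bmatrix}\gamma&0&0\\0&\operatorname{diag}(\beta)+\alpha^2\mathbf 1\mathbf 1^\top&0\\ *&0&*\end{bmatrix},\qquad \operatorname{diag}(\beta)=\mathrm I+2\alpha^2C^\top C .$$

The norm bounds of Step 1 imply $\gamma\in[3/4,5/4]$, $\beta_k\in[1,5/4]$ and $\alpha^2(d+3)\le1/4$. Thus $\chi:=1+\alpha^2\sum_k\beta_k^{-1}$ lies in $[1,5/4]$.

We have $T^{-1}e_1=(0,\nu,0)$, and the Sherman–Morrison formula gives

$$\mathbf 1^\top\nu=\frac1{\chi\beta_1},\qquad \nu_k=-\frac{\alpha^2}{\chi\beta_1\beta_k}\quad(k\ne1).$$

In particular $\nu_1\ge\mathbf 1^\top\nu>0$. Consequently,

$$|\nu_k|\ge\alpha^2/2\ \text{ for all }k,\qquad \|\nu\|_1\le\tfrac32\,\mathbf 1^\top\nu. \tag{13}$$

*Step 4: Player 2.* The conditions on this player are $G_2^\top\Pi_2=0$ and membership in the cost class, and they do not involve $L$. They define a relatively open convex subset of a linear space.

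This subset is nonempty. Take $\hat Q_2=\mathrm I$ and $H_2=\mathrm I$, with $(Q_2)_{nn}=1/2$. By (12), $G_2^\top=(\Psi-\Phi)T^{-1}$. Only column 0 of $\Psi-\Phi$ can be nonzero, and $e_0^\top T^{-1}=e_0^\top/\gamma$. Hence $G_2^\top\Pi_2=0$.

*Step 5: Player 1, necessity.* Scale the cost so that $\varrho=1$. Following the blocks of $\Phi$, write

$$\hat Q_1=\operatorname{diag}(q^+,q^-,q',q''),\qquad H_1=\operatorname{diag}(1,\mu,\rho).$$

We make no further sign assumptions. By (12) and (13), the condition $G_1^\top e_1=0$ is equivalent to

$$q_a^+=q_a^-=\mu_{\lambda(a)}\ \text{ for all }a,\qquad q'=\mu^\top\nu/\mathbf 1^\top\nu. \tag{14}$$

Since $e_0^\top T=\gamma e_0^\top$, the vectors with $\omega_0\ne0$ are the nonzero multiples of the vectors $T\xi$ with $\xi=(1,y,c)$. Put $\sigma=\operatorname{diag}(\rho)c$. Given (14), the terms in $y$ cancel from the first two block rows of $(\hat Q_1\Psi-\Phi H_1)\xi$. The condition $G_1^\top\omega=0$ becomes

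$$\begin{aligned}
\mu_{\lambda(a)}(b_a+Z_ac)&=g_a+Z_a\sigma\quad\text{for all }a,\\
q'\,\mathbf 1^\top y&=\mu^\top y,\\
q''(\tau+\zeta c)&=\tau+\zeta\sigma .
\end{aligned} \tag{15}$$

Substitute $\mu=\mathbf 1+t/4$ and $\sigma=c+\eta/4$. The first line of (15) is then exactly (9), so (10) holds for some $s\in V$. In particular, $c_j\in[1,3]$ and $\tau+\zeta c\ge1$. Therefore

$$\mu=\mathbf 1+\tfrac14(s,0,1,-1),\qquad \rho=(\mathbf 1,\ \mathbf 1+s/8),\qquad q''=1+\frac{\zeta\eta}{4(\tau+\zeta c)}. \tag{16}$$

Equations (14) and (16) express $(\hat Q_1,H_1)$ as a continuous function of $s$. They also give $\pi_j(\theta)=s_j$.

*Step 6: Player 1, sufficiency.* Given $s\in V$, define the weights by (10), (14) and (16). Then (15) holds with $y=0$. By (13), all diagonal entries of $\hat Q_1$ and $H_1$ lie in $[5/8,11/8]$. Thus $H_1\succ0$, and the inequality in (5) holds too. Together with Step 4, this gives an FBNE with

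$$L=T\xi/\gamma-e_0,\qquad \xi=(1,0,c).$$

Here $L_0=0$ and $\|L\|\le\frac53\sqrt{1+13d}\le n$. Choosing $(Q_1)_{nn}=1/2$ proves claims 1 and 3.

For a given $s$, the remaining freedom of Player 1 consists of $\varrho\in(0,\infty)$ and the ratio $(Q_1)_{nn}/\varrho$. This ratio ranges over $(0,1)$ for $\mathcal D_+$ and over $\mathbb R$ for $\mathcal D$. The set in Step 4 is homeomorphic to a Euclidean space, so claim 2 follows. ∎

**Corollary III.4.** *For both $\mathcal D_+$ and $\mathcal D$, Problem 1 is ∃ℝ-complete, even when restricted to sensor games.*

*Proof.* For membership, quantify existentially over the weights, the transformation to (2), $\bar F$, $L$, $P_i$, and the required inverses. Conditions (3)–(5) are then polynomial, with definiteness expressed by Cholesky factors.

For hardness, we use the following theorem [14]. It is ∃ℝ-complete to decide whether equations of the forms $v_j=1$, $v_j+v_k=v_l$ and $v_jv_k=1$ have a solution with all variables in $[1/2,2]$.

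Substitute $v_j=(5+3s_j)/4$, and impose $s_j^2+\tilde s_j^2=1$ with a new variable $\tilde s_j$. Introduce one more variable for each quadratic monomial that occurs. The result is a bounded quadratic system that is solvable exactly when the original one is. Apply Theorem III.3 and take $F^0=[\bar F\ \ 0]$. ∎

**Corollary III.5.** *For sensor games with real data and either class $\mathcal C$, the set $\Theta_{\rm tr}(\bar F)\cap\mathcal C$ can:*

1. *be homeomorphic to any given compact real algebraic set times a Euclidean space;*
2. *have any given compact semialgebraic subset of $[-1,1]^k$ as its image under $(\pi_1,\dots,\pi_k)$;*
3. *have $2^d$ connected components, with $n=10d+9$.*

*Proof.* For claim 1, scale the set into the unit cube. Introduce a variable for each nonconstant monomial up to the degree of its defining equations. These variables lie in $[-1,1]$, they are determined by product equations, and they make the defining equations affine.

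For claim 2, a closed semialgebraic set is a finite union $\bigcup_j\{f_{jl}\ge0\text{ for all }l\}$ with polynomials $f_{jl}$ [15, Thm. 2.7.2]. Scale them so that $|f_{jl}|\le1$ on the cube. Impose $\prod_j\sum_l(f_{jl}-v_{jl}^2)^2=0$, and confine each variable to $[-1,1]$ by a circle equation. This compact algebraic set projects onto the given set. Introduce monomial variables as before.

For claim 3, use the equations $s_j^2=s_j$, $j\le d$. ∎

The lower bound does not depend on demanding an exact equilibrium.

**Corollary III.6.** *There is a constant $\kappa$ such that, for rational sensor games and behaviors $\bar F$, it is NP-hard to distinguish the following cases.*

- *(a) Some $F\in\Omega^{-1}(\bar F)$ with $\|L\|\le n$ is an FBNE for diagonal weights in $[1/2,2]$.*
- *(b) For all diagonal weights in $[1/n,n]$ and all $F\in\Omega^{-1}(\bar F)$ with $\|L\|\le n$, Player 1 can save more than $n^{-\kappa}$ from some initial state with $\|x_1(0)\|=1$.*

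*Proof.* Solvability of equations $s_j^2=s_j$ for all $j$ and $s_j+s_k+s_l=1$ for given triples is the NP-complete positive one-in-three satisfiability problem [16]. Apply Theorem III.3. A solvable instance gives case (a).

Conversely, suppose that (b) fails for some weights and some $F$. Call a quantity *moderate* if its norm is at most $n^{O(1)}$, with an exponent independent of $\kappa$. Put

$$\omega=e_0+\textstyle\sum_{j\ge1}L_je_j,\qquad \hat W=[\omega\ \ e_1],\qquad \mathcal E=\hat W^\top G_1 .$$

These quantities are moderate, and $\hat W$ has the same range as $W_1$. Choose $\varepsilon>0$, with $1/\varepsilon$ moderate, so that $\varepsilon\|\bar B\hat W\mathcal E\|\le1/4$ and $\varepsilon\|\hat W^\top H_1\hat W\|\le1$.

Consider the admissible deviation $w=-\varepsilon\hat W\mathcal Ex_1$, started at a leading unit right singular vector of $\mathcal E$. Along it, $\|x_1\|\le1$ and $\|\dot x_1\|\le3/4$. Hence $\|\mathcal Ex_1\|\ge\|\mathcal E\|/2$ on the time interval $[0,1/2]$. By (6), the deviation saves at least $\varepsilon\|\mathcal E\|^2/8$. Thus $\|\mathcal E\|\le n^{O(1)-\kappa/2}$.

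The numbers $1/\varrho$, $1/\alpha$ and $1/\nu_k$ are moderate, the last by (13). So are $\xi=\gamma T^{-1}\omega$ and the vectors $t,c,\eta$ of Step 5. The passage from $\mathcal E=0$ to (9), and from (9) to (8), only combines equations with moderate multipliers. Therefore $s_j=c_j-2$ satisfies every equation of the instance up to an error $n^{O(1)-\kappa/2}$.

For large $\kappa$ this error is below $1/16$. Each $s_j$ is then within $1/8$ of $\{0,1\}$, and rounding solves the instance. ∎

### C. Comparison with the convex formulations [1], [2]

Problem 1 departs from the convex theory in three respects, and the lower bound needs each of them.

*1) Observed gains:* If $F$ itself is known, the equalities in (5) are linear and separate across players. On $\mathcal D_+$ the inequalities hold automatically. Hence $\Theta(F)\cap\mathcal D_+$ is convex and rectangular, and a linear program decides whether it is empty. The same holds for trajectory data if the players are known to feed back $x_1$ only. In that case $L=0$, and the characterization in [1] is exact.

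*2) Players and algebraic equations:* If $N=1$ or $D=0$, the range of $W_i$ does not depend on $L$. Then $\Theta_{\rm tr}(\bar F)=\Theta(F)$ for every $F\in\Omega^{-1}(\bar F)$. If $E$ is nonsingular, as in [2], there is no hidden gain at all. Thus, unless P = NP, two players and one algebraic equation are the smallest numbers for which Problem 1 is hard on $\mathcal D_+$.

*3) Cost structure:* Let $\mathcal P$ be the class of costs with all $Q_i\succ0$ and $R_{ij}\succ0$, not necessarily diagonal. Off-diagonal state weights can absorb the hidden gains.

**Lemma III.7.** *Let Assumption II.1 hold, and fix any $F'\in\Omega^{-1}(\bar F)$. Then $\Theta_{\rm tr}(\bar F)\cap\mathcal P$ is nonempty if and only if the convex set $\Theta(F')\cap\mathcal P$ is nonempty.*

*Proof.* One direction is immediate. For the other, let $\theta\in\Theta(F)\cap\mathcal P$ with $F\in\Omega^{-1}(\bar F)$. Let $L'$ and $W_i'$ correspond to $F'$.

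Since $DW_i'=(\mathrm I-DL')^{-1}D\Pi_i$, we have $\ker DW_i'=\ker D\Pi_i$. On this kernel, both $W_i$ and $W_i'$ agree with $\Pi_i$, so $G_i^\top W_i'$ vanishes there. Hence $G_i^\top W_i'=-M_i^\top DW_i'$ for some matrix $M_i$.

Put $v=x_2-D\bar Fx_1$, and add $2v^\top M_ix_1+K\|v\|^2$ to the state cost of Player $i$. This leaves $P_i$ unchanged and replaces $G_i$ by $G_i+D^\top M_i$. The state cost is unchanged on the subspace $v=0$, so it is positive definite for large $K$. Condition (5) now holds for $F'$. ∎

## IV. Numerical Illustration

Both examples are solved exactly.

*Dependence on the hidden gain:* Consider

$$\dot x_1=u_1+u_2,\qquad 0=x_2-u_1-u_2,\qquad J_i=\int_0^\infty(q_ix_1^2+u_i^2)\,dt,$$

with the observed behavior $u_1=u_2=-x_1$. For $q_1=q_2=3$, the profile $F_1=F_2=[-1\ \ 0]$ is an FBNE, and each player pays $x_1(0)^2$.

Replacing $F_2$ by $[0\ \ \tfrac12]$ leaves all trajectories unchanged, but Player 2 now copies the input of Player 1. By playing $u_1=-2x_1$, Player 1 obtains $\dot x_1=-4x_1$ and pays $\frac78x_1(0)^2$. The second profile is therefore not an FBNE, as announced in Remark III.1.

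For general weights, $P_i=(q_i+1)/4$. With $L=(L_1,L_2)$ indexed by player, condition (5) reads

$$L_2=(3-q_1)/4,\qquad L_1=(3-q_2)/4 .$$

The closed loop has index one exactly when $L_1+L_2\ne1$. Hence the trajectories are rationalized by all pairs with $q_1+q_2\ne2$. This set is neither convex nor a product. The test with $L=0$ returns only $(3,3)$.

*Identification with diagonal cost matrices:* Apply Theorem III.3 to the equations $s_1^2=s_2$ and $s_2=1/2$. This gives a rational sensor game with $n=29$ and $m=10$. Its diagonal solution set has two components, on which

$$(Q_1)_{11}/\varrho=1\pm\sqrt2/8\approx1.177\ \text{ or }\ 0.823 .$$

Both components contain costs with all weights in $[1/2,2]$.

Nevertheless, $\Theta(F)\cap\mathcal D$ is empty for every rational $F\in\Omega^{-1}(\bar F)$. Otherwise the rational linear equations in (5) would have a rational diagonal solution with $\varrho>0$, which contradicts Step 5. The minimum-norm least-squares fit $\bar F(S^\top S)^{-1}S^\top$ is rational, and so is the profile with $L=0$. Fixing either of them before solving for the weights therefore finds no diagonal cost, although positive diagonal costs explain the trajectories exactly.

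## V. Conclusions

With full-state feedback strategies, one algebraic equation turns the identification of positive diagonal costs from trajectories of a two-player game from a linear program into an ∃ℝ-complete problem. The solution set can have the topology of any compact real algebraic set, up to a Euclidean factor. Unless ∃ℝ = P, the method of [1] has no exact polynomial-time extension to this task.

The plants we construct are open-loop stable but not controllable. It remains open whether the lower bound holds for controllable plants, or when the total number of inputs is fixed.

## References

[1] A. Kumar and P. V. Reddy, "Solution sets for inverse infinite-horizon linear-quadratic descriptor differential games," arXiv:2604.27460, 2026.

[2] J. Inga, E. Bischoff, T. L. Molloy, M. Flad, and S. Hohmann, "Solution sets for inverse non-cooperative linear-quadratic differential games," *IEEE Control Syst. Lett.*, vol. 3, no. 4, 2019.

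[3] Y. Huang, T. Zhang, and Q. Zhu, "The inverse problem of linear-quadratic differential games: When is a control strategies profile Nash?" arXiv:2207.05303, 2022.

[4] L. Günther, K. Handwerker, F. Thömmes, B. Varga, and S. Hohmann, "Infinite-horizon inverse linear-quadratic differential games with state- and control-dependent noise," arXiv:2608.17939, 2026.

[5] K. Ren and M. Kamgarpour, "Inverse linear quadratic Gaussian games: Constrained setting and transferability," arXiv:2609.29321, 2026.

[6] J. C. Engwerda and Salmah, "Feedback Nash equilibria for linear quadratic descriptor differential games," *Automatica*, vol. 48, no. 4, pp. 625–631, 2012.

[7] P. V. Reddy and J. C. Engwerda, "Feedback properties of descriptor systems using matrix projectors and applications to descriptor differential games," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

[8] T. Başar, "Informationally nonunique equilibrium solutions in differential games," *SIAM J. Control Optim.*, vol. 15, pp. 636–660, 1977.

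[9] H. Xu and K. Mizukami, "Two-person two-criteria decision-making problems for descriptor systems," *J. Optim. Theory Appl.*, vol. 78, 1993.

[10] V. Kuleshov and O. Schrijvers, "Inverse game theory: Learning utilities in succinct games," in *Proc. WINE*, 2015.

[11] R. S. Datta, "Universality of Nash equilibria," *Math. Oper. Res.*, vol. 28, no. 3, 2003.

[12] M. Schaefer and D. Štefankovič, "Fixed points, Nash equilibria, and the existential theory of the reals," *Theory Comput. Syst.*, vol. 60, 2017.

[13] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," in *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Math. 1346. Springer, 1988.

[14] M. Abrahamsen, A. Adamaszek, and T. Miltzow, "The art gallery problem is ∃ℝ-complete," *J. ACM*, vol. 69, no. 1, 2022.

[15] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

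[16] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979, Problem LO4.
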